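# Encoding strongly mixing lattice constraints exactly at capacity, with exponentially local encoder and decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite-range constraint on $\mathbb Z^d$ that has positive capacity $H$ and satisfies strong spatial mixing, for example the Hard Square model. We show that it can store exactly $H$ bits per node by a code that is local in both directions. Fair bits are placed at fixed positions with density $H$. Up to null sets, the code is a measure-preserving bijection between these data and the constrained valuations under the measure of maximal entropy. It may depend on position. The probability that a node, or a data bit, cannot be computed from its neighbourhood of radius $n$ is exponentially small in $n$, uniformly in the position. For Hard Square, faster decay is impossible.

We also determine which bounded placements of the bits admit such a code. Finally, any two such constraints of equal capacity are isomorphic, with exponential tails in both directions, by a map that commutes with a finite-index group of translations.

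## 1 Introduction

Write 0 or 1 at every node of $\mathbb Z^2$, never putting 1 at two adjacent nodes. This is the Hard Square model, and its capacity is $H=0.58789\ldots$ bits per node. Duda [7] stores data in it by a *statistical algorithm*. The nodes are visited in a fixed order, each receives its value with a probability depending on earlier nodes, and an entropy coder turns the data into these choices. Numerically the rate comes very close to $H$, but Duda argues that a rule with finitely many parameters should not be expected to reach it. The coder also passes its state from node to node, so nothing guarantees that a bit can be read or rewritten locally.

Our goal is a code that loses nothing and is nevertheless local. Mark column $k$ of $\mathbb Z^2$ whenever $\lfloor (k+1)H\rfloor>\lfloor kH\rfloor$, and put an independent fair bit at each node of each marked column. We will show that this field and the Hard Square field can be translated into each other by inspecting neighbourhoods whose radii have exponential tails.

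We write $\lg$ for the binary logarithm and $B(z,n)$ for a ball in the maximum norm. The positive constants $C,c$ may change from line to line, but never depend on position.

**Definition 1.** A *model* consists of a finite alphabet $\mathcal A$ and finitely many forbidden patterns, each of diameter at most $L$. Its set of *elements* $\Omega\subset\mathcal A^{\mathbb Z^d}$ consists of the valuations containing no translate of a forbidden pattern. Its *capacity* is $H=\lim n^{-d}\lg Z_n$, where $Z_n$ counts the restrictions of elements to a cube of side $n$. For finite $V$ and $x\in\Omega$, let $\mu_V^x$ be the uniform distribution on the elements that agree with $x$ outside $V$.

**Assumption 2 (strong spatial mixing).** Whenever $V$ is finite, $z\in V$, $a\in\mathcal A$, and $x,y\in\Omega$ agree on $B(z,n)\setminus V$:

- (a) $|\mu_V^x(X_z=a)-\mu_V^y(X_z=a)|\le Ce^{-cn}$;
- (b) if $n\ge L$, these two probabilities are both zero or both positive.

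This is a stronger, quantitative form of the assumption $(*)$ in [7]. We may enlarge $L$ to obtain (b). Part (b) is automatic if some symbol occurs in no forbidden pattern. The assumption holds for Hard Square [21], for the hard hexagon and read/write isolated memory constraints [20], and for proper colourings with more than $4d$ colours (see [17, §1.1.1]).

Under Assumption 2, exactly one measure $\mu$ on $\Omega$ has the $\mu_V^x$ as its conditional laws. Every measure of maximal entropy has these conditional laws [5], so $\mu$ is the unique such measure and has entropy $H$. From now on $X$ is a sample of $\mu$.

**Definition 3.** Let $\varphi$ map a random field $U$ to a field with the law of $U'$. Its *radius* $R_z$ is the least $n$ such that the pattern of $U$ on $B(z,n)$ determines $\varphi(U)_z$ almost surely. The map is *exponentially local* if
$$\sup_z P(R_z>n)\le Ce^{-cn}.$$
It is an *equivalence* if it is invertible up to null sets and both $\varphi$ and $\varphi^{-1}$ are exponentially local. We then write $U\approx U'$.

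**Definition 4.** A *layout* is a bounded function $m:\mathbb Z^d\to\{0,1,2,\dots\}$. The data field $W^m$ has $m(z)$ fair bits at node $z$, all independent. The layout is *balanced* if, for some $D$ and all finite $E\subset\mathbb Z^d$,
$$\Big|\sum_{z\in E}m(z)-H|E|\Big|\le D|\partial E|,$$
where $\partial E$ is the set of lattice edges leaving $E$.

The column layout $m_0(z)=\lfloor (z_1+1)H\rfloor-\lfloor z_1H\rfloor$ is balanced, because its error on any horizontal interval is less than 1.

**Theorem 5.** *Let a model have $H>0$ and satisfy Assumption 2. For a layout $m$, we have $W^m\approx X$ if and only if $m$ is balanced. In particular $W^{m_0}\approx X$.*

**Theorem 6.** *Let two models on $\mathbb Z^d$ satisfy Assumption 2 and have the same positive capacity. Then their fields are related by an equivalence that commutes with all translations in $(k\mathbb Z)^d$, for some $k\ge1$.*

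**Theorem 7.** *Let $X$ be the Hard Square field.*

- *(a) Every map from a field of independent discrete variables to $X$ has $\sup_zP(R_z>n)\ge2^{-8n-12}$.*
- *(b) No translation-commuting isomorphism from a discrete i.i.d. field to $X$ has $\mathbb E R_0^2<\infty$.*

Thus exponential decay is the right order, and the data cannot be replaced by an i.i.d. field of entropy $H$.

**Usage.** In the code of Theorem 5, reading a data bit requires a bounded expected number of nodes. Flipping a bit changes no node farther than $n$ from it, except with probability $Ce^{-cn}$. This follows from a union bound on the radii. These statements concern random data, and our constants are far too large for practice.

**Earlier work.** In one dimension, Adler and Marcus [1] showed that mixing finite-type constraints of equal capacity are almost conjugate. Theorem 6 is a counterpart in $\mathbb Z^d$, up to passing to a sublattice. Keane and Smorodinsky [11] constructed invertible codes with finite radii between i.i.d. sequences of equal entropy. Obstructions to finite moments of such radii appear in [15, 16, 10, 8], and Theorem 7(b) uses the same kind of argument as [15, 16].

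In higher dimensions, bit-stuffing and row-by-row encoders give rates below or approaching the capacity [7, 18, 19]. Van den Berg and Steif [3] and Spinka [17] generate mixing fields locally from i.i.d. fields. Under strong spatial mixing, [17] obtains exponential tails, and stretched-exponential tails from a finite alphabet. Meyerovitch and Spinka [13] reduce the entropy of the input to $H+\varepsilon$, without a bound on the radius. These generating maps discard information, so they cannot store data. We know of no earlier exponentially local code at rate exactly $H$ for a model such as Hard Square.

The proof adapts several known ideas: expansions in real bases [14], carrying fractions of a bit between neighbouring words [6], matching words between renewal times [4], and expressing capacity through conditional probabilities [9]. The balance condition is Laczkovich's [12].

The **second section** builds numeral systems whose bases are real and vary with position. It shows how to convert between them exactly and how to move capacity between neighbouring positions. The **third section** shows that the information used by the optimal statistical algorithm is a constant plus the divergence of a local current. The **fourth section** combines these facts to prove Theorems 5 and 6. The **fifth section** proves Theorem 7.

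## 2 Numeral systems with real bases

### 2.1 Basic definitions

Equivalences can be composed. Indeed,
$$P(R^{\psi\circ\varphi}_z>2n)\le P(R_z^\psi>n)+\sum_{z'\in B(z,n)}P(R^\varphi_{z'}>n).$$

Fix an integer $r$. The *cell* $v\in\mathbb Z^d$ is the cube of nodes $rv+\{0,\dots,r-1\}^d$. Grouping nodes into cells preserves exponential locality. In this section, positions and distances refer to cells.

A *row* is a line of cells parallel to $e_1$, and within a row we write $i+1$ for $i+e_1$. Cells are compared in *raster order*: the lexicographic order in which the first coordinate is the least significant.

**Definition 8.** Let $S_v$ be sets of nodes. A family $f_v:\Omega\to\mathbb R$ is *regular on $(S_v)$* if it is uniformly bounded and
$$|f_v(x)-f_v(y)|\le Ce^{-cn}$$
whenever $x,y$ agree on those nodes of $S_v$ that lie in the cells of $B(v,n)$. If all the $S_v$ equal $S$, we say *regular on $S$*.

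Fix a set $S$, possibly empty, and call $\xi=X|_S$ the *environment*. A *base* is a family $\beta_v$, regular on $S$, with values in some interval $[32,b]$.

All constructions in this section follow explicit rules. They therefore commute with any translation that preserves their ingredients.

### 2.2 Reservoirs

We need a random field that holds exactly $\lg\beta_v$ bits at $v$, even when $\beta_v$ is not an integer.

**Definition 9.** *Tables* for $\beta$, with constant $K$, are integers $N(i,j)$, indexed by cells $i\le j$ of one row, with two properties.

1. The numbers defined by $\theta(i,i)=1$ and $\theta(i,j+1)=\beta_j\theta(i,j)-N(i,j)$ all lie in $[1,4)$.
2. $N(i,j)$ is determined by $\xi$ in $B(i,K(j-i+1))$.

Given tables, generate letters along a row as follows. A letter is either a digit or the symbol $*$. Suppose the last digit before $j$ was at $i-1$. At $j$, write each of the digits $0,\dots,N(i,j)-1$ with probability $1/(\beta_j\theta(i,j))$. With the remaining probability, write $*$.

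The probability of $*$ is $\theta(i,j+1)/(\beta_j\theta(i,j))<1/8$. Two copies of this chain therefore both write a digit with probability at least $3/4$ at each step, after which they can be run identically. Hence the law of the chain converges as its starting point tends to $-\infty$. The *reservoir with base $\beta$* is the field whose rows, given $\xi$, are independent and have these limit laws.

The probabilities telescope. Starting just after a digit, every possible word on $[i,j]$ that ends in a digit has probability
$$(\beta_i\beta_{i+1}\cdots\beta_j)^{-1}.\tag{1}$$

**Lemma 10.** *Every base has tables, with $K$ depending only on $b$ and the constants of regularity. If $\beta$ is regular on $(S_v)$, with $S_v\subset S$, then $N(i,j)$ can be chosen to depend only on nodes in $S_i\cup\dots\cup S_j$.*

*Proof.* Use induction on $n=j-i+1$. We have
$$\beta_j\theta(i,j)=\prod_{v=i}^j\beta_v-\sum_{k=i}^{j-1}N(i,k)\prod_{v=k+1}^j\beta_v,$$
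where $0<N(i,k)\le4b$. On the right side, replace each $\beta_v$ by its infimum over the elements that agree with $X$ on the nodes of $S_v$ in $B(v,(K-1)n)$. Call the result $\tau$. Then
$$|\tau-\beta_j\theta(i,j)|\le4n^2b^n\,Ce^{-c(K-1)n}.$$
Choose $K$ so that this is at most 1 for all $n\ge1$, and put $N(i,j)=\lfloor\tau\rfloor-2$. This gives $\theta(i,j+1)\in[1,4)$, and $N(i,j)$ has the required dependence. $\square$

### 2.3 Exact conversion

We now isolate the properties that allow a field to be converted into a reservoir.

**Definition 11.** Let $A$ be a field with finitely many letters, jointly distributed with $\xi$. Some letters are called *closing*, and some closing letters are called *anchors*. Position $i$ is *clear* if $A_{i-1}$ is closing. A deterministic, possibly empty, set of cells is called *active*.

The field $A$ is a *source with base $\beta$ and constant $K$* if the following hold for some $p>0$. All probabilities are conditional on $\xi$ and on the earlier letters in raster order.

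- (S1) The next letter is closing with probability at least $3/4$. It is an anchor with probability between $p$ and $3/4$.
- (S2) From a clear position $i$, each possible word on $[i,j]$ that ends in a closing letter has probability (1).
- (S3) The set of possible words of length $n$ from a clear position $i$ is determined by $\xi$ in $B(i,Kn)$ and by the letters at the active cells of $B(i,Kn)$ that precede $i$.

There are three examples without active cells.

- A reservoir. Digits are closing, $0$ is the anchor, and $p=1/(4b)$.
- Two reservoirs that are independent given $\xi$. A pair of digits is closing, $(0,0)$ is the anchor, and the base is the product of the two bases.
- For an integer base, digits that are independent and uniform on $\{0,\dots,\beta_v-1\}$ given $\xi$. All letters are closing and $0$ is the anchor.

**Theorem 12.** *There is $M_0=M_0(d,K,b)$ with the following property. Let $A$ be a source with base $\beta\le b$ and constant $K$, whose active cells are at mutual distance at least $M_0$. Let $Y$ be a reservoir with the same base, whose tables have constant $K$. Then $(\xi,A)\approx(\xi,Y)$, by an equivalence that leaves $\xi$ unchanged.*

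*Proof.* **The dictionary.** Fix a clear position $i$, and condition on $\xi$ and the letters before $i$. We select words starting at $i$, in order of length, on two sides: for $A$, and for the reservoir chain started at $i$.

A word of length $n$ is a *candidate* if it is possible, ends in a closing letter, and has no selected proper prefix. Let $k_n$ be the smaller of the two numbers of candidates. On each side, list the candidates lexicographically, except that those ending in an anchor come first. Select the first $k_n$ on each side and pair them in this order.

By (S2), all candidates of length $n$, on both sides, have the same probability $\pi_n$. So the probability $s_n$ that no prefix of length at most $n$ is selected is the same on both sides. By (S1), the candidates on each side have total probability at least $\frac34s_{n-1}$. Therefore
$$k_n\pi_n\ge\tfrac34s_{n-1},\qquad s_n\le4^{-n}.$$
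The candidates ending in an anchor have total probability at most $\frac34s_{n-1}$, so all of them are selected. We obtain four properties.

1. On each side, almost every continuation has exactly one selected prefix.
2. Paired words have equal length and equal probability.
3. A selected word has no anchor before its last letter.
4. The dictionary up to length $n$ is determined by the data listed in (S3).

Property 4 holds because the selection uses only the sets of possible words, and never their real-valued probabilities.

**The map.** Almost surely, every row of $A$ has anchors arbitrarily far in both directions. Start after an anchor, cut off the selected word, and continue with the dictionary of the next position. By property 3 there is a cut after every anchor, so the cuts do not depend on where we start. Replace each word by its partner, and call the result $Y$.

Any $n$ specified cells contain no anchor with probability at most $(1-p)^n$. Together with property 4, this shows that the map is exponentially local.

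**The law of the output.** The cuts in a row are stopping times. Given $\xi$ and all of $A$ before a cut, properties 1 and 2 say that the next output word has the law of the reservoir chain, stopped at its selected prefix. This word ends in a digit, where that chain restarts. Thus the entire output to the right of a cut follows the reservoir chain.

Apply this at the cut after the first anchor to the right of $-n$, and let $n\to\infty$. Given $\xi$ and all earlier rows, the output row has the reservoir law. Hence $(\xi,Y)$ has the required distribution.

**The inverse.** Divide each row of $Y$ into *blocks*, each running from just after an anchor of $Y$ up to and including the next anchor. By property 3, every block is a union of dictionary words.

Consider a block $I$ with first cell $i$ and length $\ell$, and put $I^+=B(i,(K+1)\ell)$. By property 4 we can recover $A$ on $I$, word by word, from three things:

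- $Y$ on $I$;
- $\xi$ on $I^+$;
- the letters of $A$ at the active cells of $I^+$ that precede $i$.

Write $I\to I'$ if the block $I'$ contains one of those active cells. We must bound the chains $I_0\to I_1\to\dots\to I_k$ in which $I_0$ contains a given cell $v$.

The blocks in a chain decrease in raster order, so they are disjoint. Each of $I_1,\dots,I_{k-1}$ contains an active cell and has a second one in its neighbourhood. Its length is therefore at least $\ell_*=M_0/(2K+2)$.

Put $\rho=1-1/(4b)$. Specified disjoint intervals of lengths $\ell_0,\dots,\ell_k$ are all blocks with probability at most $\prod_t\rho^{\ell_t-1}$. There are $\ell_0$ intervals of length $\ell_0$ containing $v$. Given $I_t$, at most $\ell_{t+1}(2(K+1)\ell_t+1)^d$ intervals of length $\ell_{t+1}$ meet $I_t^+$. Choose $\eta>0$ with $\rho e^\eta<1$, and set
$$a(\ell)=\ell\,(2(K+1)\ell+1)^d\rho^{\ell-1}e^{\eta\ell}.$$
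The sum $a=\sum_{\ell\ge1}a(\ell)$ is finite. Choose $M_0$ so that $\sum_{\ell\ge\ell_*}a(\ell)\le1/2$. Then
$$\mathbb E\sum_{\text{chains}}e^{\eta(\ell_0+\dots+\ell_k)}\le a+a^2\sum_{k\ge1}2^{-(k-1)}<\infty.$$
So, except with probability $Ce^{-\eta n}$, every chain has total length at most $n$. In that case we follow all chains to their ends and recover $A_v$ by working back from them. This reads $(\xi,Y)$ only in $B(v,(K+2)n)$. The map therefore has an exponentially local inverse. $\square$

### 2.4 Moving capacity

A *current* $J$ assigns a real number $J_k(v)$ to the edge from $v$ to $v+e_k$. We write
$$\operatorname{div}J(v)=\sum_{k=1}^d\big(J_k(v-e_k)-J_k(v)\big)$$
for the net inflow at $v$.

**Lemma 13.** *Let $\beta,\beta'\ge2^{13}$ be bases with $\lg\beta'-\lg\beta=\operatorname{div}J$, where each $J_k$ is regular on $S$. Their reservoirs satisfy $(\xi,Y)\approx(\xi,Y')$, with $\xi$ unchanged.*

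*Proof.* Take a positive integer $Q\ge2d\sup|J|$. We make $Q$ rounds. In each round we apply the currents $J_1/Q,\dots,J_d/Q$ in turn. Between rounds, the logarithm of the base is a convex combination of $\lg\beta$ and $\lg\beta'$. During a round it changes by at most 1. So every intermediate base $\alpha$ is at least $2^{12}$.

To apply $J_k/Q$, factor
$$\alpha_v=\alpha'_v\alpha''_v,\qquad\alpha''_v=2^{6+J_k(v)/Q}.$$
Both factors are bases. By Theorem 12, split the reservoir into two conditionally independent reservoirs with these bases. Translate the second by $e_k$, and merge the two again by Theorem 12. The new base is
$$\alpha'_v\alpha''_{v-e_k}=\alpha_v\,2^{(J_k(v-e_k)-J_k(v))/Q},$$
as required. Only finitely many equivalences are composed. $\square$

## 3 Statistical description

From now until the end of Section 4, the model has $H>0$ and satisfies Assumption 2.

### 3.1 Conditional laws

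A *pinning* consists of a set $P$ of nodes, finite or infinite, together with values $x|_P$ for some $x\in\Omega$. Let $\mu^{x,P}$ be the limit of $\mu_V^x$ as the finite set $V$ increases to the complement of $P$. In the next lemma, distances refer to nodes.

**Lemma 14.**

1. *The limit exists, depends only on the pinning, and is a version of the conditional law of $X$ given $X|_P$.*
2. *If two pinnings coincide in $B(z,2n)$, their laws on $B(z,n)$ differ by at most $Ce^{-cn}$ in total variation.*
3. *The probability $\mu^{x,P}(X_z=a)$ is either zero or at least $p_0=|\mathcal A|^{-(2L+1)^d}$. Which case occurs depends only on the pinning in $B(z,L)$. For $a=x_z$ it is positive.*

*Proof.* Put $V=B(z,2n)\setminus P$. Let $y,y'\in\Omega$ agree with $x$ on $P\cap B(z,2n)$. Sample $\mu_V^y$ and $\mu_V^{y'}$ on $V\cap B(z,n)$, one node at a time. As long as the samples agree, Assumption 2(a) applies to the next node with radius $n$. So the two laws on $B(z,n)$ differ by at most $C(2n+1)^de^{-cn}$.

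Every $\mu_{V'}^x$ with $V\subset V'\subset P^c$ is a mixture of such measures $\mu_V^y$. So is the conditional law of $X$ given $X|_P$. This proves parts 1 and 2.

For part 3 we may assume $z\notin P$. Take $V=B(z,L)\setminus P$. By Assumption 2(b), the probabilities $\mu_V^y(X_z=a)$ in the mixture are all zero or all positive. A positive one is at least $|\mathcal A|^{-|V|}$. Finally, $\mu_V^x(X_z=x_z)>0$. $\square$

### 3.2 The order of the nodes

Take $r>L$. The *core* of cell $v$ is $rv+\{0,\dots,r-L-1\}^d$. The nodes outside all cores form the *frame* $\Gamma$. Each cell has at most $dLr^{d-1}$ frame nodes.

No forbidden pattern meets two cores. Given $X|_\Gamma$, the cores are therefore independent, and each is uniform on its allowed fillings. Let $F_v$ be the number of these fillings. It depends only on the frame in the cells of $B(v,1)$.

For large $r$ we always have $F_v\ge2^{13}$. To see this, choose 13 core nodes farther than $L$ from one another and from the frame. By Lemma 14(3), they can successively receive any symbols that occur in $\Omega$. There are at least two such symbols, since $H>0$.

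Fix an integer $M$. Divide the frame into its residue classes modulo $(rM\mathbb Z)^d$. Call these *phases*, and number them $1,\dots,T$. Order the frame nodes first by phase, and then by the raster order of their cells. Let $P_z$ be the set of frame nodes before $z$, and put
$$q_z(x)=\mu^{x,P_z}(X_z=x_z)\in[p_0,1].$$
These are the probabilities of the optimal statistical algorithm for this order. By Lemma 14(2), if $x,y$ agree on the nodes of $P_z\cup\{z\}$ within distance $n$ of $z$, then
$$|q_z(x)-q_z(y)|\le Ce^{-cn}.\tag{2}$$
The constants in (2) do not depend on $M$.

### 3.3 Conservation of information

The information used in cell $v$ is
$$f_v=\lg F_v-\sum_{z\in\Gamma\cap\text{cell }v}\lg q_z.$$
This family is regular on $\Gamma$. Its values fluctuate with the element. However, all fillings of a finite region are equally likely, so an excess in one cell must be compensated elsewhere. The next lemma shows that the compensation is local. Put $h=r^dH$, and measure distances in cells again.

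**Lemma 15.** *There is a current $J$, regular on $\Gamma$, such that*
$$f_v(x)=h+\operatorname{div}J(v)(x)\qquad\text{for all }v\text{ and all }x\in\Omega.$$
*Its construction commutes with the cell translations in $(M\mathbb Z)^d$.*

*Proof.* Let $\Gamma_{\ge u}$ and $\Gamma_{>u}$ be the frame nodes in the cells from $u$ onward and after $u$, respectively. Define
$$g_{u,v}(x)=\mu^{x,\Gamma_{\ge u}}(f_v)-\mu^{x,\Gamma_{>u}}(f_v).$$
The function $f_v$ is within $Ce^{-cn}$ of a function of the cells in $B(v,n)$. Lemma 14(2) therefore gives
$$|g_{u,v}|\le Ce^{-c|u-v|},\qquad|g_{u,v}(x)-g_{u,v}(y)|\le Ce^{-cn},\tag{3}$$
the second bound holding when $x,y$ agree on the frame in $B(v,n)$. We claim that
$$\sum_vg_{u,v}=0,\qquad\sum_ug_{u,v}=f_v-\mu(f_v).\tag{4}$$

Take a large cube $\Lambda$ of cells. Repeat the definitions with all nodes outside $\Lambda$ added to every pinned set. This gives $q_z^\Lambda$, $f_v^\Lambda$ and $g_{u,v}^\Lambda$ inside $\Lambda$. If $y$ agrees with $x$ outside $\Lambda$, the chain rule gives
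$$\sum_{v\in\Lambda}f_v^\Lambda(y)=-\lg\mu_\Lambda^x(\{y\}).\tag{5}$$
The right side does not depend on $y$, so $\sum_{v\in\Lambda}g^\Lambda_{u,v}(x)=0$. The sum over $u\in\Lambda$ telescopes to $f_v^\Lambda(x)-\mu_\Lambda^x(f_v^\Lambda)$.

The first bound in (3) holds for $g^\Lambda$, uniformly in $\Lambda$. Lemma 14 also gives
$$|f_v^\Lambda-f_v|\le Ce^{-c\operatorname{dist}(v,\Lambda^c)},\tag{6}$$
and shows that $g_{u,v}^\Lambda\to g_{u,v}$ and $\mu_\Lambda^x(f_v^\Lambda)\to\mu(f_v)$ as $\Lambda$ increases to $\mathbb Z^d$. Dominated convergence proves (4).

Now send the amount $g_{u,v}$ from $u$ to $v$ along the shortest lattice path that changes the coordinates in their natural order. Let $J'$ be the total current. By (4),
$$\operatorname{div}J'(v)=f_v-\mu(f_v).$$
If the path from $u$ to $v$ visits $w$, then both endpoints are within $|u-v|$ of $w$. Hence the sum defining $J'_k(w)$ converges absolutely, and pairs with $|u-v|>n/2$ contribute at most $Ce^{-cn}$. There are at most $(n+1)^{2d}$ other pairs. By (3), each of their contributions changes by at most $Ce^{-cn/2}$ when the frame is changed outside $B(w,n)$. So $J'$ is regular on $\Gamma$.

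It remains to treat the numbers $\mu(f_v)$, which are periodic in $v$. The expectation of (5) is the entropy of $X$ in $\Lambda$, conditional on its exterior. This differs from the unconditional entropy by at most a surface term, so it equals $h|\Lambda|+o(|\Lambda|)$, where $|\Lambda|$ counts cells. By (6), the average of $\mu(f_v)$ over a period is $h$.

A function of sum zero on a finite connected graph is a divergence. Thus $\mu(f_v)-h$ is the divergence of a deterministic periodic current. Adding this current to $J'$ gives $J$. $\square$

## 4 Reaching the optimum

### 4.1 The statistical algorithm

The encoder starts from a reservoir holding $h$ bits per cell. It first generates the frame, withdrawing exactly $-\lg q_z$ bits for node $z$. It then moves the remaining capacity to where it is needed, and spends all of it on the cores.

**Theorem 16.** *For every sufficiently large $r$ there is $M$ such that $X$, grouped into cells, is equivalent to the reservoir with constant base $2^h$. The equivalence commutes with the cell translations in $(M\mathbb Z)^d$.*

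*Proof.* **1. Parameters.** Choose $r$ so large that $F_v\ge2^{13}$ and
$$r^dH-dLr^{d-1}\lg(1/p_0)\ge13.$$
For $0\le t\le T$, let $S^t$ be the union of the first $t$ phases, and put $\xi^t=X|_{S^t}$. Define
$$\beta_v^t=2^h\prod_{z\in S^t\cap\text{cell }v}q_z\ \in[2^{13},2^h].$$
For $t\ge1$, inequality (2) shows that this family is regular on the sets
$$S_v^t=S^{t-1}\cup\{\text{nodes of phase }t\text{ in cells up to and including }v\}.$$
The constants depend on $r$, but not on $t$ or $M$. Lemma 10 therefore provides tables with a single constant $K$, independent of $t$ and $M$. We may now choose $M\ge M_0(d,K,2^h)$.

Let $Y^t$ be the reservoir with base $\beta^t$, environment $\xi^t$ and these tables. In particular, $\xi^0$ is empty and $Y^0$ has constant base $2^h$.

**2. Generating one phase.** We show that
$$(\xi^{t-1},Y^{t-1})\approx(\xi^t,Y^t).$$
Call a cell active if it contains a node of phase $t$. Active cells are at mutual distance at least $M$. Put $A_v=(X_z,Y_v^t)$ if $v$ contains such a node $z$, and $A_v=Y_v^t$ otherwise. A letter of $A$ is closing, or an anchor, when its reservoir component is. The pair $(\xi^{t-1},A)$ is just $(\xi^t,Y^t)$ written differently.

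We check that $A$ is a source with environment $\xi^{t-1}$ and base $\beta^{t-1}$. By our choice of tables, the law of the letters of $Y^t$ before $v$ involves only $\xi^{t-1}$ and the phase-$t$ values before $v$. These letters therefore give no further information about $X_z$. Given $\xi^{t-1}$ and the past of $A$, the value $X_z$ has its law under $\mu^{X,P_z}$, and then $Y_v^t$ follows the reservoir rule. This gives (S1).

From a clear position $i$, a possible word on $[i,j]$ that ends in a closing letter has probability
$$\prod_{\substack{z\text{ of phase }t\\ \text{in the cells }[i,j]}}q_z\ \cdot\ \prod_{v=i}^j\frac1{\beta_v^t}=\prod_{v=i}^j\frac1{\beta_v^{t-1}}.$$
This is (S2). Property (S3) follows from the locality of the tables and Lemma 14(3). Theorem 12 now gives the equivalence.

**3. Moving the remainder.** After the last phase, the environment is $X|_\Gamma$. By Lemma 15,
$$\lg F_v-\lg\beta_v^T=f_v-h=\operatorname{div}J(v).$$
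Lemma 13 converts $Y^T$ into a reservoir with base $F_v$, leaving the frame unchanged.

**4. Filling the cores.** The base $F_v$ is an integer. Theorem 12 converts this reservoir into digits that, given the frame, are independent and uniform on $\{0,\dots,F_v-1\}$. Use the digit at $v$ to choose a filling of its core from the lexicographic list of allowed fillings. This is a bijection of bounded radius, and the result has law $\mu$.

We have composed finitely many equivalences, each commuting with $(M\mathbb Z)^d$. $\square$

*Proof of Theorem 6.* Apply Theorem 16 to both models with the same $r$. They have the same $h$, so they are equivalent to the same reservoir. If their periods in cells are $M$ and $M'$, take $k=rMM'$. $\square$

### 4.2 Placing the data

*Proof of Theorem 5.* Suppose that $m$ is balanced, and let $m_v$ be the number of bits in cell $v$. For every finite set $E$ of cells,
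$$\Big|\sum_{v\in E}(m_v-h)\Big|\le Dr^{d-1}|\partial E|.\tag{7}$$
Taking a single cell shows that $m_v\ge13$ when $r$ is large.

Take a finite cube of cells, merge its exterior into one vertex, and give each edge capacity $Dr^{d-1}$. By (7) and the max-flow min-cut theorem, some current within these capacities has divergence $m_v-h$ throughout the cube. A subsequential limit over growing cubes gives a bounded deterministic current with this divergence everywhere.

By Lemma 13, the reservoir with base $2^h$ is equivalent to one with base $2^{m_v}$. By Theorem 12, the latter is equivalent to independent uniform digits in the bases $2^{m_v}$. These digits are $W^m$, grouped into cells. Theorem 16 gives $W^m\approx X$.

Conversely, suppose that $W^m\approx X$. By the part just proved, $W^m\approx W^{m_0}$. Let $E$ be a finite set of nodes, and write $\operatorname{Ent}$ for Shannon entropy. Exponential locality and Fano's inequality give
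$$\operatorname{Ent}\big(W_z^m\,\big|\,W^{m_0}|_E\big)\le Ce^{-c\operatorname{dist}(z,E^c)}\qquad(z\in E).$$
At most $(2n+1)^d|\partial E|$ nodes of $E$ have distance $n$ from $E^c$. Summing over $z$, we obtain
$$\sum_{z\in E}m(z)=\operatorname{Ent}(W^m|_E)\le\sum_{z\in E}m_0(z)+C|\partial E|.$$
The same inequality holds with $m$ and $m_0$ exchanged. Since $m_0$ is balanced, so is $m$. $\square$

## 5 Limits of locality

Here $X$ is the Hard Square field.

*Proof of Theorem 7(a).* Put $\sigma_z=(-1)^{z_1+z_2}X_z$. In these variables the model is monotone (see [2]). That is, $\mu$ and its finite-volume conditional laws satisfy the FKG inequality, and these laws increase with the boundary values.

Let $I=\{0,\dots,k\}\times\{0\}$, with endpoints $0$ and $w$. The conditional expectations of $\sigma_0$ and $\sigma_w$ given the exterior of $I$ are increasing functions. Their covariance is therefore nonnegative, and
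$$\operatorname{Cov}(\sigma_0,\sigma_w)\ge\mathbb E\operatorname{Cov}\big(\sigma_0,\sigma_w\,\big|\,X|_{I^c}\big).$$
Every conditional covariance on the right is also nonnegative.

A node is 0 with probability at least $1/2$ given all other nodes. So the $2k+4$ neighbours of $I$ are all 0 with probability at least $2^{-2k-4}$. On that event, the fillings of $I$ with prescribed endpoints are counted by the entries of
$$\begin{pmatrix}1&1\\1&0\end{pmatrix}^k.$$
This matrix has determinant $(-1)^k$, and the sum $Z$ of its entries is at most $2^{k+1}$. The conditional covariance is thus $Z^{-2}$, and
$$\operatorname{Cov}(\sigma_0,\sigma_w)\ge2^{-4k-6}.$$

Now take $k=2n+1$. The variables $\sigma_0\mathbf 1_{R_0\le n}$ and $\sigma_w\mathbf 1_{R_w\le n}$ depend on disjoint sets of inputs, so they are independent. Hence
$$2^{-8n-10}\le\operatorname{Cov}(\sigma_0,\sigma_w)\le2P(R_0>n)+2P(R_w>n),$$
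which proves the claim. $\square$

The last inequality also shows that, in any model, an exponentially local encoder forces exponential decay of covariances. Some mixing hypothesis in Theorem 5 is therefore unavoidable.

*Proof of Theorem 7(b).* Suppose that $\varphi$ is such an isomorphism from an i.i.d. field $U$. Let $\Theta$ exchange two letters of positive probability at the origin. This map preserves null sets.

Since $\mathbb ER_0^2<\infty$, we have $\sum_zP(R_z\ge|z|)<\infty$. By the Borel–Cantelli lemma, $\varphi(U)$ and $\varphi(\Theta U)$ almost surely differ at only finitely many nodes.

The invertible map $\varphi\Theta\varphi^{-1}$ thus splits into countably many pieces, each replacing one fixed finite pattern by another. Each piece preserves $\mu$, because the conditional laws of $\mu$ are uniform. Hence $\Theta$ preserves the law of $U$, and the two letters have equal probability.

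It follows that $U_0$ is uniform on a finite set. Isomorphisms preserve entropy, so this set has $2^H$ elements. This is impossible, since $0<H<1$. $\square$

## 6 Conclusions

- Under strong spatial mixing, a positive capacity is attained exactly by a code whose encoder and decoder are both exponentially local. For Hard Square this order of decay is optimal.
- For such models, a bounded layout of the data admits such a code precisely when its error on each finite set is at most a constant times the size of the boundary.
- Such models of equal capacity are isomorphic with exponential tails, by a map commuting with a finite-index group of translations. We have not shown that all translations can be kept.
- The construction is not practical as it stands. Finding small dictionaries, and weakening Assumption 2, remain open.
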